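# Irreducibility Can Be Certified, Even Against Adaptive Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether epistemic uncertainty is reducible depends on how new data would be acquired. Young (2026) gave a test that can refute irreducibility when the prior is known, and asked whether there can be evidence *for* irreducibility when it is not. We prove that there can, and find how far such evidence reaches. For regression tasks from a kernel ball, an $\ell_1$ hull of features, or norm-bounded two-layer networks of any width, the joint law of the target and $\tilde O(\sqrt m)$ passively sampled labels determines the value of every adaptive acquisition plan of budget $m$. A learning curve that is flat up to $n$ therefore rules out all plans of budget nearly $n^2$. The exponent is optimal, and we also find it for Hölder classes. For i.i.d. sampling, the required context length is a Gaussian complexity, up to logarithms, for every convex class. The resulting test has the correct level under every prior. It uses exponentially many tasks, and we prove that this is unavoidable.

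## 1 Introduction

An epistemic uncertainty estimate is meant to say whether data is worth buying. Young (2026) showed that the standard mutual-information measure cannot say this alone, because reducibility is relative to a class of acquisition plans. The useful quantity is the amount of uncertainty that the plans in a class can remove within a budget. Computing it appears to require the prior, and measuring it appears to require running the plans. Young notes that a flat learning curve may only be a slow one, and leaves open whether any black-box evidence of irreducibility exists.

This paper shows that a short passive pilot determines that quantity. Consider an unknown prior over regression functions in the unit ball of a reproducing kernel Hilbert space, of any dimension. Suppose that $n$ randomly placed labels carry no information about a target. An experimenter now receives nearly $n^2$ labels and may choose each location after seeing all earlier answers. We prove that the experimenter learns almost nothing about the target. More generally, whatever any such experimenter would learn is already fixed by the law of the pilot.

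The mechanism is polynomial approximation. The pilot reveals the moments of the regression function up to degree $n$, so it suffices to approximate the density of a long transcript by a polynomial of that degree. For fixed covariates, we delete high frequencies from the noise and bound the error by Plancherel's theorem. This fails for an adaptive plan, whose covariates depend on the noise. We replace it with a cutoff that is bounded on a complex tube, which gives a pointwise estimate. A martingale inequality then shows that no plan is likely to steer the noise out of the tube.

**Contributions.**

1. **A horizon theorem for all adaptive plans** (Section 4). Contexts of length $O(A_m+\log m)$ determine every transcript law of budget $m$ to total variation $O(1/m)$. The complexity $A_m$ is $\tilde O(\sqrt m)$ for the classes above and $o(m)$ for every online-learnable class. Only one of the two priors being compared needs to lie in the class.
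2. **The horizon of i.i.d. sampling** (Section 5). Without adaptivity, a Gaussian complexity $W_m$ suffices, with no logarithmic loss.
3. **Matching lower bounds** (Section 6). The adaptive rates are optimal up to logarithms for kernel balls, feature hulls, two-layer networks and Hölder classes. The i.i.d. rate is optimal up to logarithms for every convex class containing zero.
4. **A certification test** (Section 7). Its null hypothesis is that some plan reduces the uncertainty. Its level requires no assumption on the prior.

We do not claim the observation that many short samples reveal more than one short sample does. That is known for noiseless labels and for finite-dimensional mixtures. Our contribution is control of all adaptive experiments at once, for noisy infinite-dimensional classes, at the optimal rate.

## 2 Related Work

**Reducibility.** Acquisition classes and the black-box question come from Young (2026). Hübotter et al. (2024) study convergence to the irreducible uncertainty under a known Gaussian process. Fortini et al. (2026) decompose the uncertainty of an in-context predictor through a predictive central limit theorem. Ahdritz et al. (2025) validate uncertainty decompositions using repeated labels. Our question concerns data that has not been collected, under a prior that is not known.

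**Priors from short tasks.** Yang, Hanneke and Carbonell (2013, 2015) estimate a prior over a class of VC dimension $d$ from $d$ noiseless examples per task. Closest to us, Li, Rabani, Schulman and Swamy (2015) recover a distribution of coin biases to transportation error $O(1/n)$ from exponentially many coins tossed $n$ times each. This is the one-dimensional form of our quadratic horizon; see also Tian, Kong and Valiant (2017). Their result for general mixtures needs a context length polynomial in the dimension and does not address adaptive transcripts. Our lower bounds use the dimension-counting and moment-matching method of this literature (Regev and Vijayaraghavan, 2017; Wu and Yang, 2020).

**Tools.** Band-limited kernels are classical in approximation theory (Yudin, 1976). The truncation of a square-root density in Section 5 follows an idea from quantum query algorithms (van Dam, 1998). Lemma 1 combines the method of mixtures (Abbasi-Yadkori et al., 2011) with Maurey's sampling argument, in the manner of Barron and Luo (2008). Using moments to validate an assumption is the theme of testable learning (Rubinfeld and Vasilyan, 2023).

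## 3 Setup

Throughout, $m\ge2$, logarithms are natural, and $C,c$ are positive constants that are absolute unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^m$, $\varphi$ for the standard Gaussian density on $\mathbb R^m$, and $g$ for a vector with that density.

### 3.1 Predictive problems and plans

**Definition 1 (Predictive problem).** Fix a separable metric space $\mathcal X$ and a sampling distribution $\rho$. A problem consists of a prior over a latent $J$, continuous regression functions $f_J:\mathcal X\to[-1,1]$, and a target $Y_\star\in\{0,1\}$. A label at $x$ is $f_J(x)$ plus fresh standard Gaussian noise, independent of $(J,Y_\star)$. The context $D_n$ consists of $n$ labelled i.i.d. draws from $\rho$. The problem *lies in* a class $\mathcal F$ if $f_J\in\mathcal F$ almost surely.

The target is the label at a query that may be off the support, and its dependence on $J$ is unrestricted. Problems that we compare share $\rho$.

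**Definition 2 (Plans and their value).** A plan $\pi$ of budget $m$ chooses each $x_t\in\operatorname{supp}\rho$, for $t\le m$, as a measurable function of the earlier labels and an independent seed. Its transcript $Z^\pi$ consists of the seed and the labels. Its value is the epistemic uncertainty it removes:
$$\operatorname{Val}(\pi):=I(J;Y_\star)-I(J;Y_\star\mid Z^\pi)=I(Y_\star;Z^\pi).$$

The equality holds because $Z^\pi$ and $Y_\star$ are independent given $J$. We write $\mathrm{EU}(n)=I(J;Y_\star\mid D_n)$. To price plans that visit new regions, the pilot distribution $\rho$ must give those regions positive mass.

Values are stable in total variation. If two laws of $(Z,Y_\star)$ are within $\epsilon\le1/4$, then
$$|\operatorname{Val}-\operatorname{Val}'|\le C\epsilon\log(1/\epsilon).\tag{1}$$
Indeed, replace the Bayes predictor $p$ of one law by $\epsilon+(1-2\epsilon)p$. This adds $O(\epsilon)$ to its log loss and bounds that loss by $\log(1/\epsilon)$. Evaluating it under the other law compares the conditional entropies, and the same argument compares the marginal entropies.

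The *moments* of a problem are
$$M_b(x_1,\dots,x_j)=\mathbb E\Big[\mathbf 1\{Y_\star=b\}\prod_{i\le j}f_J(x_i)\Big].$$
Two problems are *$n$-matched* if $\sum_b|M_b-M_b'|\le m^{-8n}$ for all $0\le j\le n$ and all points of $\operatorname{supp}\rho$, with repetitions allowed.

The moment $M_b$ is the conditional mean of $\mathbf 1\{Y_\star=b\}Y_1\cdots Y_j$ given the covariates, and it is continuous in them. So problems with the same law of $(D_n,Y_\star)$ have equal moments up to degree $n$ on the support.

### 3.2 Two complexities

For a design $x=(x_1,\dots,x_m)$, write $f(x)=(f(x_t))_t\in\mathbb R^m$. A *predictable kernel* measurably assigns to each design a positive semidefinite $m\times m$ matrix $G(x)$ of trace at most one, whose leading $t\times t$ block depends only on $x_1,\dots,x_t$. Normalized Gram matrices are examples. Put $\ell_a=\log(a+m)$.

**Definition 3 (Adaptive complexity).** A *$\tau$-cover* of $\mathcal F$ is a finite list of predictable kernels $G_1,G_2,\dots$ such that, for every design $x$ and every $f\in\mathcal F$,
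$$f(x)\in K(x)+\sqrt\tau\,\mathbb B,\qquad K(x):=\operatorname{conv}\bigcup_a\tau\,\ell_a^{-3/2}\,G_a(x)^{1/2}\mathbb B .$$
The infimum of such $\tau$ is $A_m(\mathcal F)$.

**Definition 4 (Passive complexity).** $W_m(\mathcal F)$ is the infimum of $\tau$ such that every design $x$ admits a set $K\subset\mathbb R^m$ with $\mathbb E\sup_{v\in K}|\langle g,v\rangle|\le\tau$ and $f(x)\in K+\sqrt\tau\,\mathbb B$ for all $f\in\mathcal F$.

Both complexities are at most $m$. The second is at most the usual unnormalized Gaussian complexity, and it discounts detail too fine for $m$ labels to resolve.

## 4 A Short Pilot Determines Every Adaptive Plan

**Theorem 1 (Adaptive horizon).** *Let $n\ge C(A_m(\mathcal F)+\log m)$. Let $P$ lie in $\mathcal F$, and let $P'$ be any problem that is $n$-matched to $P$. Then, for every plan $\pi$ of budget $m$, the two laws of $(Z^\pi,Y_\star)$ are within total variation $C/m$. In particular, the two values of $\pi$ differ by at most $C\log m/m$.*

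Fix a $\tau$-cover with $\tau=\min(m,A_m+\log m)$, so that $\log m\le\tau\le m$. For a design $x$, which we suppress from the notation, define
$$\|\eta\|_a^2=\eta^\top G_a\eta,\qquad s_a=6\sqrt{\ell_a},\qquad \mathcal T=\{\eta\in\mathbb R^m:\|\eta\|_a\le2s_a\ \text{ for all }a\},$$
$$\bar K=K+\sqrt\tau\,\mathbb B,\qquad \psi(\xi)=\varphi(\xi)\exp\big(\tfrac12\operatorname{dist}(\xi,\mathcal T)^2\big).$$
Since $\ell_a\ge1$,
$$|\langle\eta,v\rangle|\le12\tau\qquad(\eta\in\mathcal T,\ v\in K).\tag{2}$$

A deterministic plan maps labels $y\in\mathbb R^m$ to a design $x(y)$. Its transcript density under $f$ is $\varphi(y-f(x(y)))$. In every integral over $y$, all objects that depend on the design are evaluated at $x=x(y)$.

The proof uses three lemmas, proved in Appendix A.

**Lemma 1 (The noise stays in $\mathcal T$).** *For every deterministic plan and every measurable $f:\mathcal X\to\mathbb R$, with $\xi=y-f(x)$,*
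$$\int\mathbf 1\{\xi\notin\mathcal T\}\,\psi(\xi)\,dy\le m^{-2},\qquad\int\psi(\xi)\,dy\le2 .$$

**Lemma 2 (A slowly growing substitute for the Gaussian).** *For each design there is an entire function $k$ on $\mathbb C^m$, real on $\mathbb R^m$, such that for all real $\xi,u$:*

- *(a) $|k(\xi)-\varphi(\xi)|\le2m^{-2}\varphi(\xi)+2\,\psi(\xi)\mathbf 1\{\xi\notin\mathcal T\}$;*
- *(b) $|k(\xi+iu)|\le e^{|u|^2/2}\psi(\xi)$;*
- *(c) $|k(\xi+iu)|\le e^{C_1\tau}\psi(\xi)$ if $u\in2000\bar K$, where $C_1$ is absolute.*

**Lemma 3 (Moments validate the class).** *Let $n\ge\tau$ be even, let $P$ lie in $\mathcal F$, and let $P'$ be $n$-matched to it. Then $P'(f_J(x)\notin1000\bar K)\le e^{-n}$ for every fixed design in $\operatorname{supp}\rho$.*

*Proof of Theorem 1.* By conditioning on the seed, we may take the plan deterministic. Put $q=\lceil(C_1\tau+2\log m)/\log2\rceil$. We may assume that $n$ is even and $n\ge\max(2q,\tau)$.

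*The polynomial.* Let $p_y(u)$ be the Taylor polynomial of degree $q$ at zero of $u\mapsto k(y-u)$. Set
$$\bar\psi_y(u)=\frac1{2\pi}\int_0^{2\pi}\psi(y-2u\cos\vartheta)\,d\vartheta .$$
For $u\in1000\bar K$, apply Cauchy's formula to $z\mapsto k(y-zu)$ on $|z|=2$. By Lemma 2(c), the term of degree $j$ is at most $2^{-j}e^{C_1\tau}\bar\psi_y(u)$ in modulus. Hence
$$|k(y-u)-p_y(u)|\le m^{-2}\bar\psi_y(u),\qquad|p_y(u)|\le2e^{C_1\tau}\bar\psi_y(u).\tag{3}$$
Call $(f,y)$ *good* if $f(x(y))\in1000\bar K$, and *bad* otherwise. Lemma 1, Lemma 2(a) and (3) give, for every $f$,
$$\int\mathbf 1\{\text{good}\}\,\big|\varphi(y-f(x))-p_y(f(x))\big|\,dy\le6m^{-2}.\tag{4}$$

*Its size under $P$.* We have $\psi=(2\pi)^{-m/2}e^{-U}$, where
$$U(\xi)=\max_{\eta\in\mathcal T}\big\{\langle\xi,\eta\rangle-\tfrac12|\eta|^2\big\}.$$
The function $U$ is convex. Its gradient is the projection onto $\mathcal T$, which is 1-Lipschitz. Write $u\in2\bar K$ as $v+r$ with $v\in2K$ and $|r|^2\le4\tau$. By (2), a shift by $v$ changes $U$ by at most $24\tau$. So
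$$U(\xi+u)+U(\xi-u)-2U(\xi)\le48\tau+|r|^2\le52\tau .$$
Equivalently, $\psi(y-u)^2\le e^{52\tau}\psi(y)\psi(y-2u)$.

Let $N(y)^2=\mathbb E_P\,p_y(f_J(x))^2$, with $y$ held fixed. By (3), Jensen's inequality, the last bound, and Lemma 1 applied to $4\cos\vartheta\,f_J$,
$$\int \frac{N(y)^2}{\psi(y)}\,dy\le8e^{(2C_1+52)\tau}.$$
Cauchy–Schwarz and Lemma 1 with $f=0$ then give
$$\int N(y)\,dy\le4e^{(C_1+26)\tau}.\tag{5}$$

*Its coefficients.* Let $|y|\le m$. Convexity of $U$ and $|\nabla U(y)|\le|y|$ give $\psi(y-u)\le e^{|y||u|}\psi(y)$ for real $u$. With Lemma 2(b), this gives $|k(y-u)|\le e^2\psi(y)$ on the complex polydisc $\max_t|u_t|\le m^{-2}$. By Cauchy's estimates, the absolute coefficients of $p_y$ sum to at most
$$e^2m^{2q}(m+1)^q\psi(y)\le m^{4n}\psi(y).$$
Abbreviate $p=p_y(f_J(x))$. Since the problems are $n$-matched and $2q\le n$,
$$\sum_b\big|(\mathbb E_P-\mathbb E_{P'})[\mathbf 1\{Y_\star=b\}\,p]\big|\le m^{-4n}\psi(y),\qquad\mathbb E_{P'}p^2\le N(y)^2+\psi(y)^2.\tag{6}$$

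*Comparison.* Abbreviate $\varphi_J=\varphi(y-f_J(x))$. The two joint densities are $\mu(y,b)=\mathbb E_P[\mathbf 1\{Y_\star=b\}\varphi_J]$ and the corresponding $\mu'$. For $|y|\le m$, the first part of (6) and $\varphi_J\ge0$ give
$$\sum_b(\mu-\mu')_+\le\mathbb E_P|\varphi_J-p|+m^{-4n}\psi(y)+\mathbb E_{P'}\big[\mathbf 1\{\text{good}\}|\varphi_J-p|\big]+\mathbb E_{P'}\big[\mathbf 1\{\text{bad}\}|p|\big].$$
The design is fixed in each expectation. So Lemma 3, Cauchy–Schwarz and (6) bound the last term by $e^{-n/2}(N(y)+\psi(y))$.

Under $P$ every pair is good. Also, $P(|y|>m)\le2/m$ by Markov's inequality. Integrating with (4) and (5) bounds the total variation by
$$\frac2m+\frac{12}{m^2}+2m^{-4n}+e^{-n/2}\big(4e^{(C_1+26)\tau}+2\big).$$
This is $O(1/m)$ when $n\ge C\tau$, because $\tau\ge\log m$. The statement about values follows from (1). ∎

**Corollary 1 (Flatness certifies).** *Let $P$ lie in $\mathcal F$, and let $n$ be as in Theorem 1. If $\mathrm{EU}(n)=\mathrm{EU}(0)$, then every plan of budget $m$ has value at most $C\log m/m$.*

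*Proof.* The hypothesis says that $D_n$ and $Y_\star$ are independent. Let $P'$ draw the regression function and the target from two independent copies of $P$. It has the same law of $(D_n,Y_\star)$, and every plan has value zero under it. ∎

**Corollary 2 (Standard classes).** *The following bounds hold.*

1. *If $\mathcal F$ lies in the convex hull of $M$ unit balls of reproducing kernel Hilbert spaces with kernels bounded by one, then $A_m\le\sqrt m\,\log^{3/2}(M+m)$. This includes the $\ell_1$ hull of $M$ features bounded by one.*
2. *For networks $\sum_ic_i\max(0,\langle w_i,\cdot\rangle)$ of any width on the unit ball of $\mathbb R^d$, with $\sum_i|c_i|\le1$ and $|w_i|\le1$, we have $A_m\le C\sqrt m\,(d\log m)^{3/2}$.*
3. *For the unit $\beta$-Hölder ball on $[0,1]^d$, with $0<\beta\le1$, we have $A_m\le C_{\beta,d}\,m^{\max\{1/2,\ d/(2\beta+d)\}}\log^{5/2}m$.*
4. *If the sequential fat-shattering dimension of $\mathcal F$ is finite at every scale, then $A_m=o(m)$.*

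The proof is in Appendix B.

*Remark 1 (Binary labels).* Suppose labels are $\pm1$ with mean $f_J$, and $|f_J|\le1-\kappa$ under both problems. Such contexts determine the same moments. To simulate one binary label, average $L=\lceil C\kappa^{-2}\log m\rceil$ Gaussian labels, clip the average to $[-1,1]$, and flip a coin with that mean. A Gaussian tail bound shows that its law is correct to within $m^{-2}$. So Theorem 1 holds for binary labels, with $mL$ replacing $m$ in its hypotheses.

## 5 The Horizon of I.I.D. Sampling

The textbook notion of reducibility concerns further draws from $\rho$. For this plan the complexity is simpler.

**Theorem 2 (Passive horizon).** *Let $P$ lie in $\mathcal F$, and let $P'$ be any problem with the same law of $(D_n,Y_\star)$. Then the two laws of $(D_m,Y_\star)$ are within total variation $C\sqrt{(W_m(\mathcal F)+1)/n}$.*

*Proof.* Condition on the design, put $\tau=W_m+1$, and take $K$ from Definition 4. Multiplication by $\sqrt\varphi$ followed by a rescaled Fourier transform is an isometry $\mathcal U$ from $L^2(g)$ to $L^2(dy)$. It sends $e^{i\langle g,u\rangle/2}$ to $\sqrt{\varphi(y-u)}$.

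For $0<\epsilon<1$, let $B=\{\sup_{v\in K}|\langle g,v\rangle|\le\tau/\epsilon^2\}$, so that $\mathbb P(B^c)\le\epsilon^2$. Define
$$r_u(g)=\mathbf 1_B\sum_{j<q}\frac{(i\langle g,u\rangle/2)^j}{j!},\qquad\delta(u)=\big\|r_u-e^{i\langle g,u\rangle/2}\big\|_{L^2(g)} .$$
Taylor's theorem gives, for every $u\in\mathbb R^m$,
$$\delta(u)^2\le\epsilon^2+\mathbb E\big[\mathbf 1_B(\langle g,u\rangle/2)^{2q}\big]/(q!)^2 .$$
The right side is a polynomial of degree $2q$ in $u$. Since $s^q/q!\le e^{3s-q}$ for $s\ge0$, on $K+\sqrt\tau\,\mathbb B$ it is at most
$$\epsilon^2+2\exp(-2q+3\tau/\epsilon^2+9\tau/2).$$
This is at most $2\epsilon^2$ for $q=\lceil C\tau/\epsilon^2\rceil$. If $2q\le n$, equality of moments therefore gives $\mathbb E\,\delta(f_J(x))^2\le2\epsilon^2$ under both problems.

The function $|\mathcal Ur_u(y)|^2$ is a polynomial in $u$ of degree less than $2q$. So its expectations on each event $\{Y_\star=b\}$ agree under the two problems. It is also within $2\delta(u)+\delta(u)^2$ of $\varphi(y-u)$ in $L^1(dy)$. The total variation is thus at most $2\sqrt2\epsilon+2\epsilon^2$. Take $\epsilon^2=C'\tau/n$; the claim is trivial if this is at least one. ∎

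## 6 The Horizons Are Optimal

Let $n_{\rm ad}(m)$ be the least $n\ge1$ with the following property. For every $\rho$, whenever a problem in $\mathcal F$ and any other problem have the same law of $(D_n,Y_\star)$, their values differ by at most $1/10$ for every plan of budget $m$. Define $n_{\rm iid}(m)\le n_{\rm ad}(m)$ in the same way, using only i.i.d. sampling.

Recall that $\mathrm{fat}_t$ is the largest number of points on which $\mathcal F$ realizes every sign pattern with margin $t$ around fixed levels. On $d$ such points, the restriction of a convex class contains a cube $u_0+[-t,t]^d$. This holds because every linear functional is at least as large at one of the shattering functions as it is anywhere on the cube.

**Theorem 3 (Hidden reducibility).** *Let $\mathcal F$ be convex, let $1\le d\le\mathrm{fat}_t$, and suppose that $q:=\lfloor t\sqrt{md}/150\rfloor\ge d$. For a suitable $\rho$ there are two problems in $\mathcal F$, both with $\mathrm{EU}(0)=\log2$, such that:*

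1. *every plan has value zero in the first problem, while $\mathrm{EU}(m)<0.01$ in the second;*
2. *their laws of $(D_n,Y_\star)$ are equal for $n\le q$, and are within total variation $2^{-q}e^{2nt^2}$ for every $n$.*

*Proof.* Let $\rho$ be uniform on the $d$ points. Take a maximal $\delta$-separated subset $\mathcal C$ of the cube in $L^2(\rho)$, where $\delta=12\sqrt{d/m}$. A ball of radius $\delta$ in this norm has volume at most $(\sqrt{2\pi e}\,\delta)^d$. Hence
$$|\mathcal C|\ge\big(t\sqrt{m/d}\,/25\big)^d>\big(e(1+q/d)\big)^d\ge\binom{q+d}d .$$
So a nonzero signed measure on $\mathcal C$ annihilates all polynomials of degree at most $q$. Its normalized positive and negative parts $\Pi_0,\Pi_1$ have disjoint supports and equal moments up to degree $q$.

Let $J=(B,f)$ and $Y_\star=B$, for a fair bit $B$. The first problem draws $f$ from $(\Pi_0+\Pi_1)/2$, independently of $B$. The second draws $f$ from $\Pi_B$.

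One labelled draw has Bhattacharyya coefficient
$$\mathbb E_\rho\,e^{-(f-f')^2/8}\le\exp\big(-\|f-f'\|_{L^2(\rho)}^2/16\big).$$
At most $(2j+3)^d$ points of $\mathcal C$ lie within $(j+1)\delta$ of a given one. So maximum likelihood recovers $f$ from $D_m$ with error probability at most
$$\sum_{j\ge1}(2j+3)^de^{-9j^2d}<0.001 .$$
In the second problem $f$ determines $B$, and Fano's inequality gives the first claim.

For the second claim, write $f=u_0+u$ and expand the context density at $u_0+zu$ in powers of $z$. On $|z|=2$ its $L^1$ norm is at most $e^{2nt^2}$. The terms of degree above $q$ therefore have total norm at most $2^{-q}e^{2nt^2}$ at $z=1$. The remaining terms have equal averages under $\Pi_0$ and $\Pi_1$. This gives the total variation bound.

The equality for $n\le q$ is an equality of moments up to degree $n$, and is to be read in the sense of Remark 2. ∎

*Remark 2 (What the pilot records).* The exact law of a single real-valued Gaussian label contains moments of every order, by deconvolution. The context lengths $n_{\rm ad}$ and $n_{\rm iid}$, and the equality in Theorem 3, therefore refer to a pilot that records **one bit per label**: a $\pm1$ label with mean $f_J(x)$. The joint law of $n$ such labels, their covariates and the target is equivalent to the moments up to degree $n$. Theorems 1 and 2 use only those moments, so they hold for this pilot as well. The total variation bound in Theorem 3 holds for real-valued Gaussian contexts, and Section 7 uses it in that form.

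**Corollary 3 (Rates).** *For the one-bit pilot:*

1. *For every convex class containing zero,*
$$c\,W_m/\log^{3/2}m\ \le\ n_{\rm iid}(m)\ \le\ C(W_m+1).$$
2. *For every class, $n_{\rm iid}(m)=o(m)$ if and only if $\mathrm{fat}_t<\infty$ for all $t>0$.*
3. *Up to logarithmic factors and constants depending on the class, both $n_{\rm iid}(m)$ and $n_{\rm ad}(m)$ are as follows.*

| Task class | Context length for budget $m$ | Budget covered by length $n$ |
|---|---|---|
| Nonzero kernel ball or finite feature hull | $m^{1/2}$ | $n^2$ |
| Two-layer networks of Corollary 2 | $m^{1/2}$ | $n^2$ |
| Hölder ball, $d/2\le\beta\le1$ | $m^{1/2}$ | $n^2$ |
| Hölder ball, $\beta\le1$ and $\beta<d/2$ | $m^{d/(2\beta+d)}$ | $n^{1+2\beta/d}$ |

The proof is in Appendix B. In each row, adaptivity leaves the exponent unchanged.

## 7 A Certification Test

Let $\rho$ be known, with finite support and smallest mass $\rho_{\min}$. We observe $(D_n,Y_\star)$ on $T$ independent tasks from an unknown problem, with either Gaussian or one-bit labels. Fix any class $\mathcal A$ of plans of budget $m$, possibly all of them, and put $V=\sup_{\pi\in\mathcal A}\operatorname{Val}(\pi)$.

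**Proposition 1 (Level-$\alpha$ certification).** *Let $n$ be as in Theorem 1, and let $T\ge\alpha^{-1}(m/\rho_{\min})^{21n}$. For every $v$ there is a test of $H_0:V\ge v$ such that:*

1. *under every problem satisfying $H_0$, it rejects with probability at most $\alpha$;*
2. *under every problem in $\mathcal F$ with $V<v-C\log m/m$, it rejects with probability at least $1-\alpha$.*

*Proof.* Estimate $M_b(x_1,\dots,x_j)$ by averaging over tasks
$$\mathbf 1\{Y_\star=b\}\prod_{i\le j}\frac{Y_i\,\mathbf 1\{X_i=x_i\}}{\rho(x_i)} .$$
This statistic is unbiased and has second moment at most $(2/\rho_{\min})^n$. There are at most $2(n+1)\rho_{\min}^{-n}$ moments. By Chebyshev's inequality and a union bound, all estimates are within $m^{-8n}/4$ of the truth with probability at least $1-\alpha$.

Call a problem *plausible* if its moments are that close to the estimates. Reject when no plausible problem satisfies $H_0$. On the event above, the true problem is plausible, which gives the first claim. On the same event, every plausible problem is $n$-matched to the truth, so Theorem 1 gives the second. ∎

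A wrong choice of $\mathcal F$ can cost power, but it cannot invalidate a rejection.

The exponential cost is necessary. Consider a test on Gaussian contexts that separates the two problems of Theorem 3 with both error probabilities at most $1/4$. By subadditivity of total variation, it needs
$$T\ge2^{q-1}e^{-2nt^2}.$$

For a convex class with two distinct functions, take $d=1$ and $t=c'\sqrt m/n$, with $c'$ small. This gives $\log T\ge cm/n$ for $\sqrt m\le n\le cm$, with constants depending on the class. At $n=\tilde\Theta(\sqrt m)$, this matches the exponent of $m$ in $\log T$ from Proposition 1.

For the Hölder classes in the last row of the table, take $t\asymp m^{-\beta/(2\beta+d)}$ and a cube of dimension proportional to $mt^2$. This gives $\log T\ge c\,m^{d/(2\beta+d)}$ for all $n\le cm$, which again matches.

## 8 Discussion

The positive conclusion is that black-box evidence of irreducibility exists. It needs neither the prior nor a trusted uncertainty estimator, and one pilot serves every acquisition class on its support. The evidence always comes with a budget. Young's caution about flat curves is correct beyond that budget, and Corollary 1 applies within it.

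The negative conclusion is that the longest certificates need exponentially many tasks in the worst case. Our results describe the information in a pilot. We give no efficient implementation and report no experiments.

One gap remains. The passive theory is sharp up to logarithms for every convex class containing zero, whereas we prove the adaptive theory sharp for the listed families. By the majorizing measure theorem (Talagrand, 2014), $W_m$ also has a convex-hull description, with logarithmic exponent $1/2$ where Definition 3 has $3/2$. The extra factor comes from requiring a holomorphic cutoff. We do not know whether a sequential Gaussian complexity can replace $A_m$ for every class.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

Under the transcript law for $f$, the $\xi_t$ are i.i.d. standard Gaussian, and $x_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. Let $\eta$ be the projection of $\xi$ onto $\frac12\mathcal T$, and put $u=\xi-\eta$. We first show that $\mathbb E\,e^{|u|^2/2}\le2$.

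*A family of likelihood ratios.* For a vector $\nu$ of nonnegative integers, put
$$G_\nu=\tfrac12\sum_a\nu_aG_a,\qquad Q_\nu=\tfrac12\,\xi^\top G_\nu(I+G_\nu)^{-1}\xi .$$
The expression $\varphi(\xi)e^{Q_\nu}\det(I+G_\nu)^{-1/2}$ is the $\mathcal N(0,I+G_\nu)$ density evaluated at $\xi$. Factor it into one-dimensional conditional densities. By predictability, the parameters of the $t$-th factor depend only on $\xi_1,\dots,\xi_{t-1}$. Integrating from the last coordinate to the first gives one. Since $\det(I+G_\nu)\le e^{\operatorname{tr}G_\nu}$,
$$\mathbb E\,e^{Q_\nu}\le\exp\Big(\tfrac14\sum_a\nu_a\Big).\tag{7}$$

*Rounding.* Fix the transcript. The optimality conditions for the projection give $u=\sum_a\lambda_aG_a\eta$, where $\lambda_a\ge0$, and $\lambda_a>0$ only if $\|\eta\|_a=s_a$. Put
$$S=\sum_a\lambda_as_a^2=\langle\eta,u\rangle .$$
Completing the square shows that
$$Q_\nu\ge\langle\xi,G_\nu\eta\rangle-\tfrac12|G_\nu\eta|^2-\tfrac12\eta^\top G_\nu\eta .$$

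Draw the $\nu_a$ independently from Poisson laws with means $2\lambda_a$. Then $G_\nu\eta$ has mean $u$, and $\eta^\top G_\nu\eta$ has mean $S$. Because $G_a^2\preceq G_a$, the mean of $|G_\nu\eta|^2$ is at most $|u|^2+S/2$. Also, $\langle\xi,u\rangle=|u|^2+S$.

So $Q_\nu$ has mean at least $|u|^2/2+S/4$, while $\frac18\sum_a\nu_as_a^2$ has mean $S/4$. Some integer vector $\nu$ therefore satisfies
$$\tfrac12|u|^2\le Q_\nu-\tfrac18\sum_a\nu_as_a^2 .$$
Summing over all $\nu$ and using (7),
$$\mathbb E\,e^{|u|^2/2}\le\prod_a\big(1-e^{1/4}(a+m)^{-9/2}\big)^{-1}\le2 .$$

*Conclusion.* Since $\|\cdot\|_a\le|\cdot|$, the set $\mathcal T$ contains $\eta+s_1\mathbb B$. So $\xi\notin\mathcal T$ implies $\operatorname{dist}(\xi,\mathcal T)^2\le|u|^2-s_1^2$. The first integral is thus at most $2e^{-s_1^2/2}\le m^{-2}$. The second bound follows because $\psi=\varphi$ on $\mathcal T$. ∎

### A.2 Proof of Lemma 2

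*The cutoff.* For $z\in\mathbb C^m$, define
$$\chi(z)=\exp\Big(-\sum_a(a+m)^{-3}\cosh\frac{\sqrt{z^\top G_az}}{2s_a}\Big),\qquad k(\xi)=(2\pi)^{-m/2}\,\mathbb E\big[\chi(g)e^{i\langle g,\xi\rangle}\big].$$
The function $\chi$ is entire because $\cosh$ is even. On $\mathbb R^m$ it is real, even and bounded. Hence $k$ is entire and is real on $\mathbb R^m$.

Let $z=g+i\eta$ with $\eta\in\mathcal T$, and write $\sqrt{z^\top G_az}=\alpha+i\beta$. Then
$$\alpha^2-\beta^2=\|g\|_a^2-\|\eta\|_a^2,\qquad\alpha^2+\beta^2\le\|g\|_a^2+\|\eta\|_a^2 .$$
It follows that $|\beta|\le2s_a$ and $\|g\|_a-2s_a\le|\alpha|\le\|g\|_a$.

Put $\sigma_a=\|g\|_a/(2s_a)$. The $a$-th hyperbolic cosine has modulus at most $e^{\sigma_a}$. Its real part is at least $\frac12\cos(1)\,e^{\sigma_a-1}\ge e^{\sigma_a}/11$. Using $|1-e^{-w}|\le|w|$ for $\operatorname{Re}w\ge0$, we get
$$|\chi(z)|\le\exp\Big(-\tfrac1{11}\sum_a(a+m)^{-3}e^{\sigma_a}\Big)\le1,\qquad|1-\chi(z)|\le\sum_a(a+m)^{-3}e^{\sigma_a}.\tag{8}$$

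*Moving the contour.* The set $\mathcal T$ is convex and contains zero. By (8) and Gaussian decay, the integral defining $k$ can be moved to $\mathbb R^m+i\eta$ for any $\eta\in\mathcal T$. Taking $\eta$ to be the point of $\mathcal T$ nearest to $\xi$ gives
$$|k(\xi+iu)|\le\psi(\xi)\,\mathbb E\big[|\chi(g+i\eta)|\,e^{-\langle g,u\rangle}\big].\tag{9}$$
This proves (b), and it proves (a) for $\xi\notin\mathcal T$.

For $\xi\in\mathcal T$, the choice $\eta=\xi$ gives the identity
$$k(\xi)=\varphi(\xi)\,\mathbb E\,\chi(g+i\xi).$$
Since $\operatorname{tr}G_a\le1$, we have $\mathbb E\,e^{\sigma_a}\le e\,\mathbb E\,e^{\|g\|_a^2/4}\le e\sqrt2<4$. Then (8) and $\sum_a(a+m)^{-3}\le1/(2m^2)$ complete (a).

*Growth along the class.* Write $u\in2000\bar K$ as $v+r$, with $v\in2000K$ and $|r|^2\le C\tau$. For each $g$, some index $a$ satisfies $|\langle g,v\rangle|\le L\sigma_a$, where $L=24000\,\tau/\ell_a$. By (8),
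$$\log\big(|\chi(g+i\eta)|e^{-\langle g,v\rangle}\big)\le\sup_\sigma\Big\{L\sigma-\frac{e^\sigma}{11(a+m)^3}\Big\}\le L\log\big(11L(a+m)^3\big)\le C\tau .$$
The last step uses $\tau\le m$. Substituting in (9) and using $\mathbb E\,e^{-\langle g,r\rangle}=e^{|r|^2/2}$ proves (c). ∎

### A.3 Proof of Lemma 3

Put $R=\sqrt{n\tau}\ge\tau$ and $|g|_K=\sup_{v\in K}\langle g,v\rangle$. Consider the nonnegative polynomial
$$\Theta(u)=\mathbb E\big[\mathbf 1\{|g|_K\le13R\}\,\langle g,u\rangle^n\big].$$
By Minkowski's inequality, $\Theta\le(14R)^n$ on $\bar K$. Its absolute coefficients sum to at most $\mathbb E(\sum_t|g_t|)^n\le(m\sqrt n)^n$. Since the problems are $n$-matched,
$$\mathbb E_{P'}\,\Theta(f_J(x))\le2(14R)^n .$$

Now let $u\notin1000\bar K$. By separation, there is a vector $w$ with
$$|w|_K+\sqrt\tau\,|w|=R,\qquad\langle w,u\rangle>1000R .$$
In particular, $|w|^2\le n$. The set $E=\mathcal T\cap\{\langle\cdot,u\rangle\ge0\}$ has Gaussian measure at least $1/4$, by symmetry and Lemma 1 for a fixed design. Cauchy–Schwarz gives
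$$\mathbb P(g\in w+E)\ge\mathbb P(g\in E)^2e^{-|w|^2}\ge e^{-n}/16 .$$
On $w+E$, we have $|g|_K\le13R$ by (2), and $\langle g,u\rangle\ge1000R$. So $\Theta(u)\ge(1000R/e)^n/16$.

Markov's inequality now bounds the probability in the lemma by $32(14e/1000)^n$. This is at most $e^{-n}$ for $n\ge2$. ∎

## Appendix B: Proofs of the Corollaries

### B.1 Proof of Corollary 2

*Kernel hulls.* Let $G_a$ be the Gram matrix of the $a$-th kernel, divided by $m$. The corresponding unit ball restricts to $\sqrt m\,G_a^{1/2}\mathbb B$, which gives the bound. A single feature is a rank-one kernel.

*Networks.* Round each $w_i$ to an $m^{-1/2}$-net of the unit ball, of size at most $(3\sqrt m)^d$. This changes $f(x)$ by at most one in Euclidean norm. Apply the first part to the rounded neurons.

*Hölder balls.* Choose $j_0$ with $2^{j_0}\asymp m^{1/(2\beta+d)}$. Dyadic averaging gives $f=\sum_{j\le j_0}f_j+r$. Here $f_j$ is constant on cubes of side $2^{-j}$, with $\|f_j\|_\infty\le C2^{-j\beta}$ and $\|r\|_\infty\le C2^{-j_0\beta}$.

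For the kernel that indicates membership in the same cube, $f_j$ has norm at most $C2^{j(d/2-\beta)}$. So the sum lies in $C\sum_{j\le j_0}2^{j(d/2-\beta)}$ times the convex hull of $j_0+1$ unit balls. Therefore
$$A_m\le C\sqrt m\,\log^{3/2}m\sum_{j\le j_0}2^{j(d/2-\beta)}+Cm2^{-2j_0\beta},$$
which gives the stated bound. The constants here depend on $\beta$ and $d$.

*Online-learnable classes.* We use the expert construction of Rakhlin, Sridharan and Tewari (2010). If the sequential fat-shattering dimension at scale $cr$ is $d_r$, then there are at most $(Cm/r)^{d_r}$ bounded rules $v_t(x_1,\dots,x_t)$ with the following property. On each design, each $f\in\mathcal F$ is within $r$ of one rule at all times.

Each rule, clipped to $[-1,1]$, gives a predictable kernel $vv^\top/m$. Thus $A_m\le mr^2+O_r(\sqrt m\log^{3/2}m)$ for every fixed $r>0$. ∎

### B.2 Proof of Corollary 3

The upper bounds $n_{\rm iid}\le C(W_m+1)$ and, for large $m$, $n_{\rm ad}\le C(A_m+\log m)$ follow from Theorems 1 and 2 and (1).

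We use the entropy theorem of Mendelson and Vershynin (2003). For a class bounded by one, any probability measure, and $0<t\le2$, the logarithm $\mathcal H(t)$ of the $t$-packing number in $L^2$ satisfies
$$\mathcal H(t)\le C\,\mathrm{fat}_{ct}\log(4/t).\tag{10}$$

*Convex classes.* Let
$$\Gamma=1+\sup_t\min\big\{t\sqrt{m\,\mathrm{fat}_t},\ mt^2\big\}.$$
Apply Theorem 3 with $d=\min\{\mathrm{fat}_t,\lfloor mt^2/150^2\rfloor\}$ whenever this is positive. When it is zero, the corresponding term in $\Gamma$ is at most $150^2$. Hence $n_{\rm iid}\ge c\Gamma$.

For $t>\sqrt{\Gamma/m}$, the definition of $\Gamma$ gives $\mathrm{fat}_t\le\Gamma^2/(mt^2)$. Take $r=C\sqrt{\Gamma/m}$. If $r\ge2$, then $W_m\le m\le C\Gamma$. Otherwise, fix a design and let $K$ be a maximal $r$-separated subset of the class in empirical $L^2$, containing zero. Dudley's inequality and (10) give
$$\mathbb E\sup_{v\in K}|\langle g,v\rangle|\le C\sqrt m\int_{r/2}^2\sqrt{\mathcal H(t)}\,dt\le C\Gamma\log^{3/2}m .$$
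Since $mr^2\le C\Gamma$, we obtain $W_m\le C\Gamma\log^{3/2}m$. This proves the first claim.

*Learnability.* If every $\mathrm{fat}_t$ is finite, then (10) and a finite net give $W_m\le mr^2+O_r(\sqrt m)$ for each $r>0$. So $n_{\rm iid}=o(m)$.

Conversely, suppose that $\mathrm{fat}_t=\infty$. Let $\rho$ be uniform on $d=\lfloor t^2m/4\rfloor$ shattered points. The Gilbert–Varshamov bound supplies $\lceil e^{d/8}\rceil$ sign patterns at pairwise Hamming distance at least $d/4$. Their functions are $t$-separated in $L^2(\rho)$. As in Theorem 3, they can be recovered from $D_m$ with error probability at most $2e^{d/8-mt^2/16}=o(1)$.

For $q=\lfloor d/100\rfloor$, we have $\binom{q+d}d<e^{d/8}$. The signed-measure construction in Theorem 3 therefore applies, and it gives $n_{\rm iid}(m)>q$ for large $m$.

*The table.* The upper bounds are Corollary 2. A convex class with two distinct functions has $\mathrm{fat}_t\ge1$ for some $t>0$, so $\Gamma\ge c\sqrt m$. For Hölder balls, disjoint bumps give $\mathrm{fat}_t\ge ct^{-d/\beta}$ for small $t$. Taking $t=m^{-\beta/(2\beta+d)}$ gives $\Gamma\ge c\,m^{d/(2\beta+d)}$. ∎
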